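# When Does Online Preference Optimisation Converge? A Classification of Policy Parametrisations

Claude

*Autonomous unpublished manuscript*

## Abstract

Under any parametrisation of the policy, the expected update of Online IPO is a self-play gradient in a regularised preference game. This does not determine whether the algorithm reaches the Nash equilibrium, and published guarantees require strong regularisation. We classify all real-analytic policy classes and gradient geometries for which bounded trajectories of the continuous-time dynamics converge in every realisable game. The class must be affine, and its metric must be, up to a scalar factor, either a Hessian or a Killing tensor. The first case is mirror descent on a variable clock. The second is a different family, certified by the gradient norm. In every other case there is a game in which training starts from a non-equilibrium reference policy and either never moves or returns to it periodically.

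For ordinary gradient descent, only mirror descent remains. In particular, a log-linear policy with distinct features converges in every realisable game, from every initialisation, if and only if its features are the vertices of a simplex whose altitudes meet in a point.

## 1 Introduction

Nash learning from human feedback aligns a policy by solving a regularised two-player game built from pairwise preferences (Munos et al., 2023). Calandriello et al. (2024) found a simple way to attempt this. If the IPO loss of Azar et al. (2023) is evaluated on the policy's own generations, its expected update is self-play in that game. The resulting algorithm, Online IPO, therefore has the Nash equilibrium as a stationary point.

Their identity holds for every parametrisation, but convergence depends on the geometry that the parametrisation induces on policies. Gradient dynamics are known to converge in strictly monotone games when this geometry is that of mirror descent (Mertikopoulos & Sandholm, 2018). For general parametrisations, Tiapkin et al. (2025) prove convergence of Online IPO when the regularisation is sufficiently strong. They leave open whether this restriction belongs to the method or to its analysis.

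In this work we determine exactly when the restriction can be dropped, in the limit of small step sizes. Our contributions are as follows.

- We prove that there are only two reasons for self-play to converge in all preference games: a decreasing Bregman divergence, or a decreasing gradient norm (Theorem 4.1). The main work is the converse, which derives one of these structures from the mere absence of cycles.
- We show that ordinary gradient descent is convergent only if it is mirror descent up to a change of time (Theorem 5.1).
- We decide the question for standard models. The convergent log-linear policies are those whose features form an orthocentric simplex (Theorem 5.2). The tabular autoregressive softmax can cycle as soon as responses have two tokens (Corollary 5.3).

## 2 Background

### 2.1 Regularised preference games

Let $\mathcal Y=\{1,\dots,n\}$ be the set of responses and $\Delta^\circ$ the set of policies with full support. A *game* consists of a preference function with $p(y\succ y')+p(y'\succ y)=1$, a reference policy $\pi^{\rm ref}\in\Delta^\circ$, and a temperature $\tau>0$. The matrix $A_{yy'}=p(y\succ y')-\frac12$ can be any skew-symmetric matrix with entries in $[-\frac12,\frac12]$. Define the *field*

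$$F(\pi)=A\pi-\tau\log(\pi/\pi^{\rm ref}),$$

with coordinatewise operations. The regularised game has a unique Nash equilibrium $\pi^*$ (Munos et al., 2023), characterised by $F(\pi^*)\in\mathbb R\mathbf 1$. Subtracting $F(\pi^*)$ and using skew-symmetry gives

$$(\pi-\pi^*)\cdot F(\pi)=-\tau J(\pi),\qquad J(\pi)=\mathrm{KL}(\pi\|\pi^*)+\mathrm{KL}(\pi^*\|\pi).\tag{1}$$

### 2.2 Online IPO

Online IPO samples two responses from $\pi_\theta$, orders them as $(Y^+,Y^-)$ according to $p$, and takes a gradient step on

$$\Big(\log\frac{\pi_\theta(Y^+)\,\pi^{\rm ref}(Y^-)}{\pi_\theta(Y^-)\,\pi^{\rm ref}(Y^+)}-\frac1{2\tau}\Big)^2$$

with the samples held fixed. By Proposition 4.2 of Calandriello et al. (2024), the expected step is a positive constant times $(D\pi_\theta)^\top F(\pi_\theta)$, where $D\pi_\theta$ is the Jacobian. We study the corresponding flow

$$\dot\theta=(D\pi_\theta)^\top F(\pi_\theta).\tag{2}$$

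### 2.3 Learners

A *learner* is a pair $(M,g)$. The policy class $M$ is a connected real-analytic submanifold of $\Delta^\circ$, closed in $\Delta^\circ$, of dimension $d\ge1$. The geometry $g$ is a real-analytic Riemannian metric on $M$. The learner moves according to

$$g_\pi(\dot\pi,v)=F(\pi)\cdot v\qquad\text{for every } v \text{ tangent to } M \text{ at }\pi.\tag{3}$$

A *plain parametrisation* is an analytic diffeomorphism $\theta\mapsto\pi_\theta$ from $\mathbb R^d$ onto $M$. For it we take $g$ to be the Euclidean metric in $\theta$, so that (3) is (2). Linearly redundant parameters, such as a common shift of logits, do not move under (2) and are discarded. Other metrics describe preconditioned versions of Online IPO, including natural gradient.

A game is *realisable* if $\pi^{\rm ref},\pi^*\in M$. A trajectory is *bounded* if its probabilities stay bounded away from zero for $t\ge0$. A learner is **convergent** if, in every realisable game, every bounded trajectory tends to $\pi^*$.

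## 3 Comparative discussion of learners

Three properties of a learner will matter.

**Flatness.** We call $M$ *flat* if it is the intersection of $\Delta^\circ$ with an affine subspace. Then $\pi-\pi^*$ is a tangent vector, and (1) shows that $\pi^*$ is the only stationary point of a realisable game. On a flat class, all derivatives are taken in affine coordinates.

**A decreasing divergence.** A metric on a flat class is *Hessian* if it equals $\nabla^2h$ for a function $h$. In that case (3) is mirror descent with mirror map $h$. By (1), the Bregman divergence $V=h(\pi^*)-h(\pi)-\nabla h(\pi)\cdot(\pi^*-\pi)$ satisfies

$$\dot V=g(\dot\pi,\pi-\pi^*)=-\tau J(\pi).$$

**A decreasing gradient norm.** A metric on a flat class is *Killing* if $g_{\pi+sv}(v,v)$ does not depend on $s$, for all $\pi$ and tangent $v$. For any metric on a flat class, the squared gradient norm $W=g(\dot\pi,\dot\pi)$ satisfies

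$$\dot W=2\,\dot\pi\cdot\frac{d}{dt}F(\pi)-(\partial_{\dot\pi}g)(\dot\pi,\dot\pi)=-2\tau\sum_y\frac{\dot\pi_y^2}{\pi_y}-(\partial_{\dot\pi}g)(\dot\pi,\dot\pi).\tag{4}$$

For a Killing metric the last term vanishes.

Multiplying $g$ by a positive function changes the speed of trajectories but not their paths. We call $g$ *conformally* Hessian, or conformally Killing, if $g/\lambda$ has that property for some smooth $\lambda>0$.

**Proposition 3.1.** *A learner with a flat class and a conformally Hessian or conformally Killing metric is convergent.*

*Proof.* A bounded trajectory stays in a compact subset of $M$, where $\lambda$ and $1/\lambda$ are bounded. After a change of time we may take $\lambda=1$. Then $V$ or $W$ has strictly negative derivative except at $\pi^*$, and LaSalle's invariance principle applies. ∎

We will use a simple test. If $g=\lambda\nabla^2h$, then for every constant tangent vector $v$ and every point $q$ in the affine hull of $M$,

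$$\lambda^{-1}g(v,\cdot)\quad\text{and}\quad\lambda^{-1}g(q-\pi,\cdot)\quad\text{are closed one-forms.}\tag{5}$$

Indeed, they are the differentials of $\nabla h\cdot v$ and $h+\nabla h\cdot(q-\pi)$.

The scalar factor already matters for the tabular softmax, whose metric is

$$g(v,v)=\sum_y\Big(\frac{v_y}{\pi_y}\Big)^2-\frac1n\Big(\sum_y\frac{v_y}{\pi_y}\Big)^2 .$$

With $G=(\prod_y\pi_y)^{1/n}$, differentiation gives $\nabla^2(-nG)=G\,g$. Tabular Online IPO is thus time-changed mirror descent, with the geometric mean in place of the entropy.

The Killing case is not contained in the Hessian one. For $n\ge4$, use coordinates $x_i=\pi_i$, $i<n$, on $\Delta^\circ$, and let

$$g=\sum_{i\ne3}dx_i^2+\eta^2,\qquad\eta=dx_3+x_1\,dx_2-x_2\,dx_1.\tag{6}$$

This metric is Killing. Since $g(e_3,\cdot)=\eta$ and $\eta\wedge d\eta\ne0$, no positive multiple of $g(e_3,\cdot)$ is closed, so (5) fails. All of its trajectories are bounded, because a bound on $W$ bounds $\log\pi$ modulo constants.

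| Learner | Flat | Conformal type | Convergent |
|---|:-:|:-:|:-:|
| Natural gradient on $\Delta^\circ$ | ✓ | Hessian | ✓ |
| Log-linear, orthocentric simplex (includes tabular) | ✓ | Hessian | ✓ |
| The metric (6) | ✓ | Killing | ✓ |
| Log-linear, any other simplex | ✓ | neither | ✗ |
| Tabular autoregressive, length at least 2 | ✓ | neither | ✗ |
| Log-linear, distinct affinely dependent features | ✗ | n/a | ✗ |

*Table 1. Learners and their properties, as established here and in Section 5.*

## 4 The classification

### 4.1 Statement

Our main result is that Proposition 3.1 accounts for every convergent learner.

**Theorem 4.1.** *For a learner $(M,g)$, the following are equivalent.*

*(a) The learner is convergent.*

*(b) There is no realisable game with $\pi^{\rm ref}\ne\pi^*$ in which the trajectory started at $\pi^{\rm ref}$ is at $\pi^{\rm ref}$ again at some positive time.*

*(c) The class $M$ is flat, and $g$ is conformally Hessian or conformally Killing.*

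When $M$ is flat, $\pi^*$ is the only stationary point, so a failure of (b) is a non-constant periodic orbit.

### 4.2 Analysis

We have shown that (c) implies (a), and (a) clearly implies (b). **For the rest of this section we assume (b)** and prove (c). We construct a small periodic orbit near every point and in every plane, at a temperature that is not chosen in advance. Assumption (b) forces this temperature to be zero. The resulting identity factorises at complex tangent vectors, and its two factors give the two cases of (c).

**Constructing games.** The reference policy can be moved without changing the dynamics.

**Lemma 4.2.** *Let $B$ be a skew-symmetric $n\times n$ matrix, $\tau>0$, and $q,\pi_0\in M$. There is a realisable game with $\pi^{\rm ref}=\pi_0$ and $\pi^*=q$ whose field is, modulo $\mathbb R\mathbf 1$, a positive multiple of $B(\pi-q)-\tau\log(\pi/q)$.*

*Proof.* Put $r=\tau\log(q/\pi_0)-Bq$. Take $A=\kappa(B+r\mathbf 1^\top-\mathbf 1r^\top)$ and temperature $\kappa\tau$, with $\kappa>0$ small enough that $|A_{yy'}|\le\frac12$. The field has the stated form, and at $q$ it lies in $\mathbb R\mathbf 1$. ∎

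**The class is flat.** Suppose that $\pi_0,q\in M$ and that $e=\pi_0-q$ is not tangent to $M$ at $\pi_0$. Choose $a$ orthogonal to that tangent space with $a\cdot e=1$. Let $r=\log(\pi_0/q)$ and $B=ra^\top-ar^\top$. Then $Be-r=-(r\cdot e)a$ is orthogonal to the tangent space. Lemma 4.2, with $\tau=1$, gives a game in which $\pi^{\rm ref}=\pi_0\neq\pi^*$ is stationary, contrary to (b).

Hence $M$ lies in its affine tangent space at $\pi_0$. It is open and closed in the intersection of that space with $\Delta^\circ$, which is convex, so it equals that intersection.

If $d=1$, every metric is Hessian and we are done. Assume from now on that $d\ge2$.

**Periodic orbits.** Fix a point of $M$, and choose affine coordinates $x\in\mathbb R^d$ centred there with $g(0)=I$. Let $\psi$ be $\sum_y\pi_y\log\pi_y$ minus its affine part at $x=0$, so that $H=\nabla^2\psi(0)$ is positive definite. Consider

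$$g(x)\dot x=Bx+b-\tau\nabla\psi(x),\qquad B^\top=-B,\quad b\in\mathbb R^d,\quad\tau\in\mathbb R.\tag{7}$$

**Lemma 4.3.** *Every non-constant periodic solution of (7) has $\tau=0$.*

*Proof.* Reversing time negates $(B,b,\tau)$, so it suffices to exclude $\tau>0$. In that case the map

$$x\mapsto\arg\max_{z\in\overline M}\{(Bx+b)\cdot z-\tau\psi(z)\}$$

is continuous on the polytope $\overline M$. It takes values in $M$, because the entropy has infinite inward slope at the boundary. By Brouwer's theorem it has a fixed point $q\in M$, where the right side of (7) vanishes. That right side is therefore $B(x-q)-\tau(\nabla\psi(x)-\nabla\psi(q))$.

Extend $B$ from the tangent space to a skew-symmetric form on $\mathbb R^n$, and apply Lemma 4.2 with $\pi_0$ on the periodic orbit. This contradicts (b). ∎

Define trilinear forms, depending on $x$, by

$$\Gamma(a,b,c)=(\partial_ag)(b,c),\qquad T(a,b,c)=\Gamma(a,b,c)-\Gamma(b,a,c).$$

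We extend all forms, including the dot product, complex-multilinearly. Let

$$N=\{u\in\mathbb C^d\setminus\{0\}:u\cdot u=0\}.$$

Its elements are the positive multiples of $e+ie'$ with $e,e'$ real and orthonormal. Evaluating everything at $x=0$, define $s_u$ by $s_u\cdot w=\Gamma(u,u,w)$, and set

$$\begin{aligned}P(u,v)&=(\partial_vT)(v,u,u)-(\partial_uT)(u,v,v)+T(u,s_v,u)-T(v,s_u,v),\\ R(u,v)&=\Gamma(u,u,v)\,T(v,u,v)-\Gamma(v,v,u)\,T(u,v,u).\end{aligned}$$

These are homogeneous polynomials of bidegrees $(2,2)$ and $(3,3)$. Write $\operatorname{av}$ for the average over a period. The next lemma is proved in Appendix B.1.

**Lemma 4.4.** *Let $u\in N$ with $u\cdot\bar u=1$, and let $\xi_0(t)=ue^{it}+\bar ue^{-it}$. For every small $\varepsilon>0$ there are $(B,b,\tau)$ for which (7) has a periodic solution $x$ with the period of $\xi_0$, such that $\operatorname{av}x=0$, $x=\varepsilon\xi_0+O(\varepsilon^2)$ in $C^1$, and*

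$$\operatorname{av}\big[x\cdot g(x)\dot x\big]=\tfrac i2\,\varepsilon^4\big(P(u,\bar u)-R(u,\bar u)\big)+O(\varepsilon^5).$$

By Lemma 4.3 these solutions have $\tau=0$. Hence $x\cdot g(x)\dot x=x\cdot b$, which has average zero. Removing the normalisation of $u$ by homogeneity, we obtain

$$(u\cdot\bar u)\,P(u,\bar u)=R(u,\bar u)\qquad\text{for all }u\in N.\tag{8}$$

**The factorisation.** We claim that at the chosen point there is a real covector $\alpha$ satisfying one of the identities

$$T(a,b,c)=\alpha(a)g(b,c)-\alpha(b)g(a,c),\tag{H}$$

$$\Gamma(a,a,a)=\alpha(a)g(a,a).\tag{K}$$

If $d=2$, then (H) always holds, since $T$ is determined by the two components of $T(e_1,e_2,\cdot)$.

Let $d\ge3$, so that $N$ is a connected complex manifold. The holomorphic function $(u\cdot v)P(u,v)-R(u,v)$ on $N\times N$ vanishes when $v=\bar u$. In conjugate local charts this says that a power series in $(z,\bar z)$ vanishes, so all its coefficients vanish. By connectedness,

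$$(u\cdot v)P(u,v)=R(u,v)\qquad\text{for all }u,v\in N.$$

Differentiate in $v$, at $v=u$, along a tangent vector $w$ of $N$, that is, a vector with $u\cdot w=0$. The left side has derivative zero because $u\cdot u=u\cdot w=0$. On the right, both factors involving $T$ vanish at $v=u$, and the derivative is $-2\Gamma(u,u,u)T(u,w,u)$. Therefore

$$\Gamma(u,u,u)\;T(u,w,u)=0\qquad\text{whenever }u\in N,\ u\cdot w=0.\tag{9}$$

If the cubic $\Gamma(u,u,u)$ vanishes on $N$, it is divisible by the irreducible polynomial $u\cdot u$, which is (K). Otherwise it is non-zero on a dense subset of $N$, and by continuity the second factor in (9) always vanishes. Then (H) follows from the next lemma, proved in Appendix B.2.

**Lemma 4.5.** *Let $d\ge3$. Let $T$ be a real trilinear form on $\mathbb R^d$ that is antisymmetric in its first two arguments and has zero cyclic sum. If $T(u,w,u)=0$ whenever $u\in N$ and $u\cdot w=0$, then $T(a,b,c)=\alpha(a)\,b\cdot c-\alpha(b)\,a\cdot c$ for some real $\alpha$.*

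**From points to the whole class.** Conditions (H) and (K) do not depend on the affine coordinates. In each, $\alpha$ is recovered by taking a trace with respect to $g$, so each is the vanishing of an analytic tensor. The two zero sets are closed and cover $M$. One of them therefore has an interior point, and by analyticity it is all of $M$.

Thus one condition holds everywhere, with an analytic one-form $\alpha$. Replacing $g$ by $e^fg$ preserves both (b) and that condition, and replaces $\alpha$ by $\alpha+df$. We now show that $d\alpha=0$ at an arbitrary point, which we take as the origin.

In case (H), multiply $g$ by $e^f$ with $f$ linear, so that $\alpha$ vanishes at the origin. Then $T$ vanishes there too. For $u\in N$ with $u\cdot\bar u=1$, equation (8) becomes

$$0=P(u,\bar u)=-(\partial_{\bar u}\alpha)(u)+(\partial_u\alpha)(\bar u)=d\alpha(u,\bar u).$$

In case (K), apply the computation (4) to the solutions of Lemma 4.4, which have $\tau=0$ and $W>0$. It gives $\frac d{dt}\log W=-\alpha(\dot x)$. Averaging over a period,

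$$0=\operatorname{av}[\alpha(\dot x)]=-i\varepsilon^2\,d\alpha(u,\bar u)+O(\varepsilon^3).$$

In both cases $d\alpha(u,\bar u)=0$, so $d\alpha(e,e')=0$ for every orthonormal pair. Hence $\alpha$ is closed, and on the convex set $M$ it equals $d\log\lambda$ for some $\lambda>0$.

The metric $g/\lambda$ satisfies (H) or (K) with $\alpha=0$. In the second case it is Killing. In the first, its derivative is a symmetric three-tensor, and two applications of the Poincaré lemma show that it is a Hessian. This proves Theorem 4.1. ∎

**Remark 4.6.** In two situations the failure affects an open set of initialisations.

- If $M$ is flat and $d=2$, a periodic orbit must enclose the only stationary point $\pi^*$. No trajectory outside the orbit converges to $\pi^*$.
- Suppose the affine hull of $M$ has dimension greater than $d(d+3)/2$. In the flatness argument we can then choose $q$ and $a$ so that $a$ is orthogonal to all first and second derivatives of a chart at $\pi_0$. With $L$ the Jacobian of the chart, the linearised dynamics are a positive multiple of $g^{-1}L^\top(B-\operatorname{diag}(1/\pi_0))L$. They contract the $g$-norm, so the spurious stationary point is attracting.

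## 5 Ordinary gradient descent

### 5.1 Only mirror descent remains

Examples such as (6) require a preconditioner. Appendix B.3 shows that, for $d\ge2$, the metric of a plain parametrisation of a flat class is never conformally Killing. Combining this with Theorem 4.1 gives the following.

**Theorem 5.1.** *A plain parametrisation is convergent if and only if its class is flat and its metric is conformally Hessian. In that case there are functions $h$ and $\lambda>0$, independent of the game, such that (2) reads*

$$\frac d{dt}\nabla h(\pi)=\frac{F(\pi)}{\lambda(\pi)}\qquad\text{on the tangent space of }M.$$

### 5.2 Log-linear policies

Let $\pi_\theta(y)\propto\exp(\theta\cdot\phi_y)$, where $\phi_1,\dots,\phi_n$ are distinct and affinely span $\mathbb R^d$. This is a plain parametrisation. An *altitude* of a simplex is the line through a vertex perpendicular to the opposite facet. The simplex is *orthocentric* if its altitudes have a common point.

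**Theorem 5.2.** *Exactly one of the following holds.*

1. *The features are affinely dependent, and in some realisable game Online IPO stays forever at $\pi^{\rm ref}\ne\pi^*$.*
2. *The features form a simplex that is not orthocentric, and in some game the trajectory from $\pi^{\rm ref}$ is a non-constant periodic orbit.*
3. *The features form an orthocentric simplex, and in every game every trajectory converges to $\pi^*$.*

*Proof.* The functions $e^{\theta\cdot\phi_y}$ are linearly independent, so the affine hull of $M$ has dimension $n-1$. If the features are affinely dependent, then $d<n-1$ and $M$ is not flat. The flatness argument of Section 4.2 gives case 1.

Otherwise $M=\Delta^\circ$. Let $\nu_i$ be the gradient of the $i$-th barycentric coordinate of the feature simplex. It is normal to the facet opposite $\phi_i$, and

$$\sum_i\nu_i=0,\qquad\nu_i\cdot\sum_ja_j\phi_j=a_i\quad\text{whenever }\sum_ja_j=0.\tag{10}$$

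The parameter velocity $\nu_i/\pi_i$ produces the policy velocity $e_i-\pi$. Hence $g(e_i-\pi,\cdot)=\nu_i\cdot d\theta/\pi_i$.

Suppose that the learner is convergent. By Theorem 5.1 and (5), the form $\nu_i\cdot d\theta/(\lambda\pi_i)$ is closed. So

$$\nabla_\theta\log(\lambda\pi_i)=\phi_i-\Big(\sum_j\pi_j\phi_j-\nabla_\theta\log\lambda\Big)$$

is parallel to $\nu_i$. The point in brackets does not depend on $i$, and it lies on every altitude. A non-orthocentric simplex is therefore not convergent, and Theorem 4.1 gives case 2. Case 3, including boundedness of all trajectories, is proved in Appendix B.4. ∎

Every triangle is orthocentric, so tests with three affinely independent features can never reveal the problem. With four or more responses, orthocentricity requires every two disjoint edges to be perpendicular (see Edmonds et al., 2005). One-hot features have this property, and almost every perturbation of them, however small, loses it.

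**Regularised sampling does not remove the cycles.** IPO-MD (Calandriello et al., 2024) samples from the normalised mixture $\pi_\theta^{1-\beta}(\pi^{\rm ref})^\beta$. For a log-linear class with $\pi^{\rm ref}=\pi_{\theta^{\rm ref}}$, this mixture is $\pi_{\theta'}$ with $\theta'=(1-\beta)\theta+\beta\theta^{\rm ref}$. For $\beta<1$, the sample loss equals

$$(1-\beta)^{-2}\Big((\theta'-\theta^{\rm ref})\cdot(\phi_{Y^+}-\phi_{Y^-})-\frac{1-\beta}{2\tau}\Big)^2.$$

So $\theta'$ follows Online IPO at temperature $\tau/(1-\beta)$, and Theorem 5.2 applies to the mixture policy.

### 5.3 Autoregressive policies

Let responses be all strings of length $m$ over an alphabet of at least two tokens. The *tabular autoregressive softmax* has a separate zero-sum logit vector $\theta_s$ for each proper prefix $s$. It is a plain parametrisation of $\Delta^\circ$.

**Corollary 5.3.** *For every $m\ge2$ there is a game in which Online IPO with this parametrisation, started at $\pi^{\rm ref}$, follows a non-constant periodic orbit.*

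*Proof.* Otherwise $g=\lambda\nabla^2h$, by Theorems 4.1 and 5.1. Take a prefix $s$ of length $m-1$, with probability $\pi(s)$, and two tokens $a\ne b$. The constant policy velocity $v=e_{sa}-e_{sb}$ changes only $\theta_s$. So $g(v,\cdot)=f(\theta_s)\cdot d\theta_s/\pi(s)$ for a nowhere-zero vector function $f$.

By (5), $\lambda\pi(s)$ does not depend on the logits of the first token. The same then holds for $\pi(s)/\pi(s')$, for any two such prefixes. This is false when their first tokens differ. ∎

## 6 Conclusion

The equivalence between Online IPO and self-play holds for every parametrisation, but a convergence guarantee for all preferences and temperatures holds for very few. They are the flat classes with a conformally Hessian or conformally Killing metric, and for ordinary gradient descent only time-changed mirror descent remains. For any other learner, a guarantee must restrict the games or change the algorithm.

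The classification has three limits.

- It concerns expected dynamics in continuous time.
- It concerns convergence from every initialisation. The periodic orbits we construct may be unstable, and outside the cases of Remark 4.6 we do not decide convergence from almost every initialisation.
- It requires the geometry to be a function of the policy. This excludes optimisers with memory, and overparametrised networks whose kernel can change while the policy stays fixed.

# Appendices

## A Related work

**Convergence in Nash learning.** The closest result on Online IPO is that of Tiapkin et al. (2025). They give finite-sample guarantees under a lower bound on the regularisation, and remove that bound with a proximal outer loop. Zhou et al. (2025) obtain convergence with extragradient steps and uniformly sampled responses. Chen et al. (2026) show that repeatedly solving the IPO problem exactly can oscillate. Their oscillations come from large discrete updates, whereas ours occur with infinitesimal steps and a fixed reference.

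**Geometry of game dynamics.** Equation (3) is a Riemannian game dynamic in the sense of Mertikopoulos & Sandholm (2018). The Bregman argument of Section 3 is the one they use for Hessian metrics. Theorem 4.1 supplies a converse and identifies the additional cases. The use of the gradient norm as a Lyapunov function is classical for constant metrics (Rosen, 1965). Cycles and spurious equilibria in parametrised zero-sum games appear in Vlatakis-Gkaragkounis et al. (2019). Metric-dependent limit cycles have also been found in linear quadratic games (arXiv:2612.18251).

**Reparametrisation.** Amid & Warmuth (2020), Gunasekar et al. (2021) and Li et al. (2022) study when a gradient flow is a mirror flow. Azulay et al. (2021) use a change of time to obtain one. These works concern the equivalence of the two flows. Our results show that such an equivalence is forced by convergence in preference games.

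**Techniques.** Lemma 4.4 adapts the implicit-function proof of the Hopf bifurcation theorem (Crandall & Rabinowitz, 1977). Appendix B.3 uses a standard conformal-capacity argument (Väisälä, 1971).

## B Proofs

### B.1 Proof of Lemma 4.4

Let $B_0=i(u\bar u^\top-\bar uu^\top)$. This matrix is real and skew-symmetric. It has eigenvalue $i$ on $u$, eigenvalue $-i$ on $\bar u$, and eigenvalue $0$ on their orthogonal complement.

**Existence.** Substitute $x=\varepsilon\xi$, $B=\omega B_0$ and $b=\varepsilon c$. Equation (7) becomes $\Phi=0$, where

$$\Phi(\varepsilon;\xi,\omega,c,\tau)=g(\varepsilon\xi)\dot\xi-\omega B_0\xi-c+\tau\int_0^1\nabla^2\psi(s\varepsilon\xi)\,\xi\,ds .$$

Here $\xi$ ranges over real, mean-zero $C^1$ functions with the period of $\xi_0$, and $\Phi$ takes values in the continuous functions with that period. The map is smooth near $(0;\xi_0,1,0,0)$ and vanishes there. Its derivative at that point in the last four variables is

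$$\mathcal L(\delta\xi,\delta\omega,\delta c,\delta\tau)=\tfrac{d}{dt}\delta\xi-B_0\,\delta\xi-\delta\omega\,B_0\xi_0-\delta c+\delta\tau\,H\xi_0 .$$

This is a compact perturbation of differentiation, with finitely many extra variables. It is therefore Fredholm, with closed range and finite-dimensional kernel.

The range contains every real trigonometric polynomial:

- Constants come from $\delta c$.
- Frequencies $k\ge2$ are reached because $ik-B_0$ is invertible.
- At frequency one, the range of $i-B_0$ is $\{z:\bar u\cdot z=0\}$. The real variables $\delta\omega$ and $\delta\tau$ contribute $-i\,\delta\omega+(\bar u\cdot Hu)\,\delta\tau$ to $\bar u\cdot z$. This covers $\mathbb C$, since $\bar u\cdot Hu>0$.

Hence $\mathcal L$ is onto. The implicit function theorem, applied on a complement of its kernel, gives a solution of $\Phi=0$ that is smooth in $\varepsilon$. Write it as $\xi=\xi_0+\varepsilon\xi_1+O(\varepsilon^2)$, with $\operatorname{av}\xi_1=0$.

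**The second harmonic.** Let $z$ be the coefficient of $e^{2it}$ in $\xi_1$. Differentiate $\Phi=0$ at $\varepsilon=0$. The variations of $\omega$, $c$ and $\tau$ contribute only frequencies $0$ and $\pm1$, so frequency two gives $(2i-B_0)z=-is_u$. Using the eigenvalues of $B_0$,

$$z=-\tfrac12s_u-\tfrac12\Gamma(u,u,\bar u)\,u+\tfrac16\Gamma(u,u,u)\,\bar u.\tag{11}$$

**The average.** Expand $g(x)=I+\partial_xg+\frac12\partial_x^2g+O(|x|^3)$, with derivatives taken at the origin, inside $\operatorname{av}[x\cdot g(x)\dot x]$. The constant term contributes $\operatorname{av}[x\cdot\dot x]=0$.

The linear term contributes $\varepsilon^3\operatorname{av}\Gamma(\xi,\xi,\dot\xi)$. Its leading part contains only odd frequencies and averages to zero. At order $\varepsilon^4$, only the frequencies $\pm2$ of $\xi_1$ contribute, since its mean is zero. Frequency two gives

$$-i\Gamma(z,\bar u,\bar u)-i\Gamma(\bar u,z,\bar u)+2i\Gamma(\bar u,\bar u,z)=iT(\bar u,z,\bar u).$$

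By (11) and $T(\bar u,\bar u,\cdot)=0$, this equals

$$-\tfrac i2T(\bar u,s_u,\bar u)-\tfrac i2\Gamma(u,u,\bar u)\,T(\bar u,u,\bar u).$$

Frequency $-2$ gives the complex conjugate.

At order $\varepsilon^4$, the quadratic term contributes

$$\begin{aligned}\tfrac12\operatorname{av}\big[(\partial_{\xi_0}^2g)(\xi_0,\dot\xi_0)\big]&=\tfrac i2\big[(\partial_{\bar u}^2g)(u,u)-(\partial_u^2g)(\bar u,\bar u)\big]\\&=\tfrac i2\big[(\partial_{\bar u}T)(\bar u,u,u)-(\partial_uT)(u,\bar u,\bar u)\big].\end{aligned}$$

In both equalities the terms $(\partial_u\partial_{\bar u}g)(u,\bar u)$ cancel. The contributions add up to $\frac i2(P(u,\bar u)-R(u,\bar u))$. ∎

### B.2 Proof of Lemma 4.5

A form $\alpha(a)\,b\cdot c-\alpha(b)\,a\cdot c$ satisfies the hypotheses, and its trace in the last two arguments is $(d-1)\alpha$. After subtracting such a form, we may assume that $\sum_jT(a,e_j,e_j)=0$ for all $a$. We must show that $T=0$.

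The quadratic polynomials $t_j(u)=T(u,e_j,u)$ are then harmonic, and $u\cdot t(u)=0$ identically. For $u\in N$, the hypothesis says that $t(u)$ is parallel to $u$. Since $u\cdot u$ is irreducible, there are linear forms $l_{jk}$ with

$$t_ju_k-t_ku_j=(u\cdot u)\,l_{jk}.$$

Multiplying by $u_k$ and summing gives $t_j=\sum_kl_{jk}u_k$. Taking Laplacians instead gives $\partial_kt_j-\partial_jt_k=(d+2)l_{jk}$. By Euler's identity and the derivative of $u\cdot t=0$,

$$(d+2)t_j=\sum_ku_k(\partial_kt_j-\partial_jt_k)=2t_j+t_j.$$

Hence $t=0$. So $T$ is also antisymmetric in its first and third arguments, and is therefore alternating. An alternating form with zero cyclic sum is zero. ∎

### B.3 Proof of Theorem 5.1

For $d=1$ every metric on a flat class is Hessian. By Theorem 4.1, it remains to show that a plain parametrisation of a flat class with $d\ge2$ cannot have $g=\lambda k$ with $k$ Killing. Suppose that it does.

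In affine coordinates, $M$ is a bounded open convex subset of $\mathbb R^d$. Polarising the Killing condition gives

$$\partial_1k_{11}=0,\qquad2\partial_1k_{1j}=-\partial_jk_{11},\qquad\partial_1k_{jl}=-\partial_jk_{1l}-\partial_lk_{1j}.$$

Along a chord of $M$ parallel to $e_1$, the entry $k_{11}$ is thus constant, the entries $k_{1j}$ have degree at most one, and the others have degree at most two. So $\det k$ is a positive polynomial of degree at most $2d-2$ along the chord. At one of the two endpoints it vanishes to order at most $d-1$. Near that endpoint, $(\det k)^{-1/(2d-2)}$ is integrable.

Let $f=\log\log(3+|\theta|^2)$. This function tends to infinity at the boundary of $M$. The integral of the $d$-th power of a gradient does not change when the metric is multiplied by a positive function, so

$$\int_M|df|_k^d\sqrt{\det k}\,dx=\int_{\mathbb R^d}|\nabla_\theta f|^d\,d\theta<\infty,$$

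where finiteness uses $d\ge2$. Since $|\partial_1f|\le\sqrt{k_{11}}\,|df|_k$, Fubini's theorem gives a chord on which $|\partial_1f|^d\sqrt{\det k}$ is integrable. Near the endpoint identified above, Hölder's inequality yields

$$\int|\partial_1f|\le\Big(\int|\partial_1f|^d\sqrt{\det k}\Big)^{1/d}\Big(\int(\det k)^{-1/(2d-2)}\Big)^{(d-1)/d}<\infty.$$

Thus $f$ stays bounded as that endpoint is approached, a contradiction. ∎

### B.4 Proof of Theorem 5.2, case 3

Translate the features so that the altitudes meet at the origin, which does not change $\pi_\theta$. Then $\phi_i=D_i\nu_i$ for real numbers $D_i$. By (10) and affine independence,

$$\sum_iD_ia_i^2=\Big|\sum_ia_i\phi_i\Big|^2>0\qquad\text{for all }a\ne0\text{ with }\sum_ia_i=0.\tag{12}$$

Put $\zeta_i=\theta\cdot\nu_i$. These numbers sum to zero and determine $\theta$ linearly, and $\pi_i=e^{D_i\zeta_i}/Z$ for a normaliser $Z$. With $\tilde F=F-(\pi\cdot F)\mathbf 1$, equation (2) reads $\dot\theta=\sum_j\pi_j\tilde F_j\phi_j$. So (10) gives $\dot\zeta_i=\pi_i\tilde F_i$. Define

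$$U=-\sum_i\pi_i^*\int_0^{\zeta_i}e^{-D_is}\,ds.$$

By (1),

$$\dot U=-Z^{-1}\pi^*\cdot\tilde F=-\tau J(\pi)/Z.$$

By LaSalle's principle, it suffices to prove that $\zeta$ stays bounded.

If every $D_i$ is positive, each summand of $U$ is bounded below and tends to infinity as $\zeta_i\to-\infty$. Since $U$ does not increase, every $\zeta_i$ is bounded below. They sum to zero, so all are bounded.

Otherwise (12) shows that exactly one $D_i$ is non-positive, say $D_1$. Let $\sigma=\sum_{i\ge2}1/D_i$. Taking $a_1=1$ and $a_i=-1/(\sigma D_i)$ for $i\ge2$ in (12) gives $D_1+1/\sigma>0$.

The mean of the logits $D_i\zeta_i$, $i\ge2$, with weights $1/(\sigma D_i)$ is $-\zeta_1/\sigma$. Hence $\pi_1\le e^{(D_1+1/\sigma)\zeta_1}$. Also $\pi\cdot F=-\tau\,\mathrm{KL}(\pi\|\pi^{\rm ref})\le0$, so

$$\tilde F_1\ge-\tfrac12-\tau\log(\pi_1/\pi_1^{\rm ref}).$$

It follows that $\dot\zeta_1>0$ whenever $\zeta_1$ is sufficiently negative. Thus $\zeta_1$ is bounded below.

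For $\zeta_1\ge0$, Jensen's inequality with the same weights gives

$$U\ge\sigma\big(\min_i\pi_i^*\big)e^{\zeta_1/\sigma}-\sigma-\zeta_1e^{|D_1|\zeta_1}.$$

The right side tends to infinity with $\zeta_1$, because $1/\sigma>|D_1|$. So $\zeta_1$ is also bounded above. The first summand of $U$ is now bounded, and the argument for positive $D_i$ bounds the remaining coordinates. ∎
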